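# Short Proofs that Wallace's Conditions Make Neighbourhood Search and Local Descent Beneficial

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short proofs of the theorems of Wallace (2024) comparing local search with blind search. The principal theorem concerns local descent in a model where neighbourhoods are infinite and transitions depend only on the current cost. It assumes that cost probabilities do not increase from the starting cost towards the optimum, that the locality condition Full NSC holds, and that the average neighbourhood weight meets an explicit threshold. It concludes that descent reaches a target cost in no more expected steps than blind search. The original argument uses an auxiliary process, five lemmas and three inductions. We use one induction, whose step reduces to $m-(m-1)=1$. We also derive both of Wallace's single-step criteria, under his conditions GE and NSC, from Chebyshev's sum inequality.

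## 1 Introduction

### 1.1 Comparing local search with blind search

Blind search draws each candidate solution from the whole search space. Neighbourhood search draws it from the neighbours of the current solution, and local descent repeats this, moving whenever the cost falls. Wallace [2024] gave conditions under which the local methods are *beneficial*, meaning at least as good as blind search.

His first result concerns a single step. It assumes that solutions thin out towards the optimum (GE) and that the neighbourhood favours small cost differences without favouring worse costs (NSC). A neighbour is then at least as likely to improve as a blind sample, provided that either the average neighbourhood weight is at least one, or ties are no more likely among neighbours than among blind samples.

His second result, Theorem 7 of that paper, concerns a whole descent from cost $k$ to cost $t$ or better, with infinite neighbourhoods. In the notation defined below, it says that

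$$
k\le k_{mod},\quad \text{Full NSC}(k),\quad \bar r(k,t)\ge \frac{p^<(t+1)}{p(t)}
\qquad\Longrightarrow\qquad steps(k,t)\le blind(t).
$$

This is much the harder result, and its proof fills most of the paper's appendix. Our main contribution is a direct proof of it, under the same hypotheses, using no lemmas or outside results. We also shorten the proof of the single-step result.

### 1.2 Outline

Section 2 describes earlier work and what we take from it. Section 3 sets out the notation and conditions. Section 4 treats a single step. Section 5, which is independent of Section 4, proves the descent theorem and gives an example where its bound is exact. Section 6 concludes.

## 2 Related Work

### 2.1 Locality

Wallace and Aleti [2020] proved a single-step theorem under a locality condition stated with differences of probabilities. Their Lemma 2 shows that, among points at cost distance $\delta$ from a good enough level, the proportion that improve falls as $\delta$ grows. We reuse this observation and include its one-line proof.

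Wallace [2021, 2024] states locality with ratios of probabilities, called neighbourhood weights. His single-step proof estimates better and worse neighbours separately. Those estimates are instances of Chebyshev's sum inequality [Hardy et al., 1952]. Its weighted form lets us omit the estimates for worse neighbours.

### 2.2 Local descent

The only earlier proof of the descent theorem known to us is that of Wallace [2024]. It introduces an auxiliary descent whose cost probabilities are uniform above the target. One induction bounds the expected length of that descent ("Fixed Count Steps"). A second compares it with the real descent ("Reduced Steps"). The comparison needs a third, showing that the auxiliary expectation is monotone in the starting cost. This last induction relies on a "Step Lemma", whose announced proof we could not find in the text.

We keep two ingredients of that argument: the reciprocal of an average weight as the bound, and the rearrangement of the recurrence into a sum of differences. What is new is that the bound can be checked directly on the real descent. This removes the auxiliary process, the comparison, the monotonicity lemma and the Step Lemma.

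Checking a proposed bound against a one-step recurrence is the standard method of drift analysis [He and Yao, 2001]. He and Zhou [2023] develop it for searches that never accept a worse level. Our induction is of this kind, although it invokes no drift theorem. The process suggested by our lower bounds, with fixed jump probabilities and overshooting jumps rejected, was studied by Dietzfelbinger et al. [2008], who determined the order of its least possible expected duration.

## 3 Properties of costs and neighbourhoods

### 3.1 Definitions

We use the model and notation of Wallace [2024]. Costs are integers in $0,\dots,k_{max}$ and are to be minimised. The optimum is $0$.

- $p(i)$ is the probability that a blind sample has cost $i$. Thus $p(0)>0$, and $p(i)=0$ outside the cost range.
- For a cost $j$ that occurs, $pn(j,i)$ is the probability that a neighbour of a point of cost $j$ has cost $i$. It is zero whenever $p(i)=0$.
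- The two probabilities of improving on $j$ are
$$p^<(j)=\sum_{\delta=1}^{j}p(j-\delta),\qquad pn^<(j)=\sum_{\delta=1}^{j}pn(j,j-\delta).$$
- For $\delta\ge1$, $p(j\pm\delta)$ abbreviates $p(j-\delta)+p(j+\delta)$, and likewise for $pn(j,j\pm\delta)$.

### 3.2 Weights

**Definition 1 (Neighbourhood weight).** For $\delta\ge1$ with $p(j\pm\delta)>0$,
$$r(j,\delta)=\frac{pn(j,j\pm\delta)}{p(j\pm\delta)}.$$

**Definition 2 (Neighbours' similar cost).** NSC$(k)$ holds if, over those $\delta\ge1$ for which the weight is defined, $r(k,\delta)$ is nonincreasing and
$$pn(k,k-\delta)\ge r(k,\delta)\,p(k-\delta).$$

**Definition 3 (Average weights).** For $0\le t<k$,
$$\bar r(k,t)=\frac1{k-t}\sum_{\delta=1}^{k-t}r(k,\delta),\qquad \bar r(k)=\bar r(k,0).$$

### 3.3 Conditions on the starting cost

**Definition 4.** The level $k_{mod}$ is the largest cost such that $p(0)\le p(1)\le\dots\le p(k_{mod})$.

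**Definition 5 (Good enough).** GE$(k)$ holds if, for $\delta=1,\dots,k$, the sequence $p(k-\delta)$ is nonincreasing and the sequence $p(k+\delta)$ is nondecreasing.

In particular, $2k\le k_{mod}$ implies GE$(k)$. Under either GE$(k)$ or $k\le k_{mod}$, every cost below $k$ has probability at least $p(0)>0$, so the averages in Definition 3 are defined.

## 4 Probability of improving in one step

### 4.1 A classical lemma

**Lemma 1 (Chebyshev's sum inequality).** Assuming that $\delta$ ranges over a nonempty finite set of integers, that $\mu_\delta>0$, and that $x_\delta$ and $y_\delta$ are nonincreasing, it follows that
$$\sum\mu_\delta x_\delta y_\delta\ \ge\ \frac{\sum\mu_\delta x_\delta}{\sum\mu_\delta}\,\sum\mu_\delta y_\delta .$$

*Proof.* Expand $\sum_{\delta,\epsilon}\mu_\delta\mu_\epsilon(x_\delta-x_\epsilon)(y_\delta-y_\epsilon)\ge0$. ∎

### 4.2 Proof that neighbourhood search is beneficial

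**Theorem 2 (Beneficial neighbourhood search).** Assuming GE$(k)$ and NSC$(k)$ at a current cost $k\ge1$, it follows that
$$
pn^<(k)\ \ge\ \max\left\{\bar r(k),\ \frac{1-pn(k,k)}{1-p(k)}\right\}\,p^<(k).
$$
In particular, $pn^<(k)\ge p^<(k)$ if either $\bar r(k)\ge1$ or $pn(k,k)\le p(k)$.

*Proof.* NSC$(k)$ gives $pn^<(k)\ge\sum_{\delta=1}^k r(k,\delta)\,p(k-\delta)$. Apply Lemma 1 to this sum with $x_\delta=r(k,\delta)$ and $y_\delta=p(k-\delta)/\mu_\delta$, for two choices of $\mu$. In both, $\sum\mu_\delta y_\delta=p^<(k)$.

First take $\mu_\delta=1$ for $\delta=1,\dots,k$. Then $y_\delta$ is nonincreasing by GE$(k)$, and the factor in Lemma 1 is $\bar r(k)$.

Next take $\mu_\delta=p(k\pm\delta)$, over all $\delta\ge1$ for which this is positive. Then $y_\delta$ equals $1/\bigl(1+p(k+\delta)/p(k-\delta)\bigr)$ for $\delta\le k$ and is zero afterwards, so it is again nonincreasing by GE$(k)$. The factor is now $(1-pn(k,k))/(1-p(k))$. ∎

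To allow small violations of GE and NSC, Wallace states his Theorems 4 and 6 with intermediate inequalities as hypotheses. These forms can be checked directly.

His Theorem 4 assumes $pn^<(k)\ge\bar r(k)\,p^<(k)$ and $\bar r(k)\ge1$, which give the conclusion at once. The hypotheses of his Theorem 6 give $\bar r(k)<1$, together with
$$
pn(k,k)\le p(k),\qquad \sum_{i=k+1}^{2k}pn(k,i)\le\bar r(k)\sum_{i=k+1}^{2k}p(i),\qquad r(k,\delta)\le\bar r(k)\ \text{ for }\delta>k.
$$
For $\delta>k$ we have $pn(k,k+\delta)=r(k,\delta)\,p(k+\delta)$ whenever the cost $k+\delta$ occurs. So each of the ranges $i=k$, $k<i\le2k$ and $i>2k$ is no more likely for a neighbour than for a blind sample. Taking complements gives $pn^<(k)\ge p^<(k)$.

## 5 Local descent to a target cost

### 5.1 Definitions and properties

Fix a target cost $t$. Each evaluation of a point counts as one step, and a search stops on finding cost $t$ or better. Blind search succeeds at each step with probability $p^<(t+1)$, so its expected number of steps is
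$$blind(t)=1/p^<(t+1).$$

In Wallace's model of descent with infinite neighbourhoods, a step from cost $j$ draws a cost $i$ with probability $pn(j,i)$. The search moves to $i$ if $i<j$, and otherwise stays at $j$.

**Definition 6 (Steps).** The expected number of steps from cost $j$ is $steps(j,t)=0$ for $j\le t$. For $j>t$ it is given by
$$
pn^<(j)\,steps(j,t)=1+\sum_{\delta=1}^{j}pn(j,j-\delta)\,steps(j-\delta,t). \tag{1}
$$

One display in Wallace [2024] has the stopping rule $j<t$. We follow his general definition of $steps$ and his appendix, which both use $j\le t$, the event counted by $blind(t)$.

### 5.2 Full NSC

**Definition 7.** Full NSC$(k)$ holds if:

- (a) $pn(j,j-\delta)\ge r(j,\delta)\,p(j-\delta)$ for $1\le\delta\le j\le k$;
- (b) $r(j,\delta)\ge r(j,\delta')$ for $1\le\delta\le\delta'\le j\le k$;
- (c) $r(j,\delta)\ge r(j',\delta)$ for $1\le\delta\le j\le j'\le k$.

### 5.3 Proof that local descent is beneficial

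**Theorem 3 (Beneficial local descent, infinite neighbourhoods).** Assuming
$$0\le t<k\le k_{mod},\qquad \text{Full NSC}(k),\qquad \bar r(k,t)>0,$$
it follows that
$$steps(j,t)\le\frac{1}{p(t)\,\bar r(k,t)}\qquad\text{for every } j\le k.$$
In particular, if $\bar r(k,t)\ge p^<(t+1)/p(t)$, then $steps(j,t)\le blind(t)$ for every $j\le k$.

The threshold in the last sentence implies $\bar r(k,t)>0$, so the case $j=k$ is exactly Wallace's Theorem 7.

*Proof.* Put $B_0=0$ and, for $1\le m\le k-t$,
$$a_m=p(t)\,r(k,m),\qquad B_m=\frac{m}{a_1+\dots+a_m}.$$
By (b) the $a_m$ are nonincreasing, and $a_1>0$ because $\bar r(k,t)>0$. Their running averages are therefore positive and nonincreasing, so $B_0\le B_1\le\dots\le B_{k-t}$.

By (a), (c) and $k\le k_{mod}$,
$$
pn(j,j-\delta)\ \ge\ r(j,\delta)\,p(j-\delta)\ \ge\ a_\delta\qquad(t<j\le k,\ \ 1\le\delta\le j-t). \tag{2}
$$
In particular, $pn^<(j)\ge a_1>0$ for these $j$.

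We show by induction on $m$ that $steps(i,t)\le B_m$ for all $i\le t+m$. For $m=0$ both sides are zero. Let $1\le m\le k-t$ and $j=t+m$. Every $i<j$ has $steps(i,t)\le B_{m-1}\le B_m$, so only $i=j$ remains. By (1),
$$
\begin{aligned}
1+pn^<(j)\bigl(B_m-steps(j,t)\bigr)
&=\sum_{\delta=1}^{j}pn(j,j-\delta)\bigl(B_m-steps(j-\delta,t)\bigr)\\
&\ge\sum_{\delta=1}^{m}a_\delta\bigl(B_m-steps(j-\delta,t)\bigr)\\
&\ge B_m\sum_{\delta=1}^{m}a_\delta-B_{m-1}\sum_{\delta=1}^{m-1}a_\delta\\
&=m-(m-1)=1.
\end{aligned}
$$
The first inequality uses (2) and the fact that every bracket in the sum is nonnegative. The second uses the induction hypothesis for $\delta<m$, and $steps(t,t)=0$ for $\delta=m$.

Hence $steps(j,t)\le B_m$, which completes the induction. Finally, $B_{k-t}=1/\bigl(p(t)\,\bar r(k,t)\bigr)$. ∎

### 5.4 Including the initial blind search

Wallace's *local blind descent* samples blindly until it finds a cost at most $k$, and descends from there. With infinite neighbourhoods its expected number of steps is
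$$lbd(k,t,\infty)=blind(k)+\sum_{j=0}^{k}\frac{p(j)}{p^<(k+1)}\,steps(j,t).$$
Since Theorem 3 covers every starting cost up to $k$, it also bounds this total.

**Corollary 4.** Assuming $0\le t<k\le k_{mod}$, Full NSC$(k)$ and $\bar r(k,t)\ge p^<(t+1)/p(t)$, it follows that $lbd(k,t,\infty)\le blind(t)$.

*Proof.* The terms with $j\le t$ vanish, and $p^<(t+1)\,blind(t)=1$. Theorem 3 therefore gives
$$lbd(k,t,\infty)\le\frac{1+\bigl(p^<(k+1)-p^<(t+1)\bigr)\,blind(t)}{p^<(k+1)}=blind(t).\qquad∎$$

### 5.5 An example where the bound is exact

Take Wallace's uniform example, with $p(i)=1/201$ on $0,\dots,200$ and neighbours differing in cost by at most one. For $1\le j\le199$, a neighbour has each of the costs $j-1$, $j$ and $j+1$ with probability $1/3$. Then $r(j,1)=67$, the weights for larger differences vanish, and Full NSC$(k)$ holds for $k\le199$.

For $t<k\le199$ the descent passes through every level, spending three steps on each on average. Thus
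$$steps(k,t)=3(k-t)=\frac1{p(t)\,\bar r(k,t)}.$$
In this example the threshold in Theorem 3 reads $(k-t)(t+1)\le67$. It is necessary as well as sufficient for $steps(k,t)\le blind(t)$.

## 6 Conclusion

Wallace's descent theorem follows from one induction on the distance to the target. To replace transition probabilities by lower bounds, one needs the differences they multiply to be nonnegative. In the original proof these are differences between expected times of an auxiliary process, and their sign takes further lemmas to establish. Here they are measured from the explicit bound $B_m$. Their sign comes from the induction hypothesis and the fact that a nonincreasing sequence has nonincreasing averages.

Like the original theorem, Theorem 3 concerns the model with infinite neighbourhoods and transitions determined by cost alone. It makes no claim about descents that can become trapped at a local optimum.
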